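# On the Precision Complexity of Randomized Nonsmooth Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many queries it takes to find or verify an $(\epsilon,\delta)$-Goldstein stationary point of an $L$-Lipschitz function on $\mathbb R^d$ when the queries must lie in a lattice. Kalavasis, Stavropoulos and Zampetakis showed that deterministic zeroth-order verifiers fail on a coarse cubic lattice. We show that on every lattice the cost is governed by one number, $\kappa=L\mu/(\epsilon\delta)$, where $\mu$ is the covering radius. Below a constant value of $\kappa$, the randomized query complexity is $\exp(\Theta(d\kappa^2))$ up to polynomial factors. Above a larger constant, the problem is unsolvable. The lower bound allows exact derivatives of all orders and an all-powerful prover, while the upper bound uses function values alone. We also show that finding takes at least $d/2$ queries on every lattice, however fine. In contrast, verification on fine lattices in high dimension takes $\Theta(L/\epsilon)$ queries.

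## 1 Introduction

Consider an $L$-Lipschitz function $f:\mathbb R^d\to\mathbb R$ with $f(0)-\inf f\le\Delta$, and the problem

$$\inf_{x\in\mathbb R^d}f(x).$$

Without convexity or smoothness, neither a minimizer nor a point near a small subgradient can be found efficiently (Kornowski & Shamir, 2022). The standard tractable goal is the following relaxation.

**Goldstein Stationary Points.** Write $B(x,\delta)$ for the closed Euclidean ball. Let $\partial f(y)$ be the Clarke generalized gradient, the convex hull of all limits of gradients at points tending to $y$.

**Definition 1** (Goldstein, 1977). *Let $\partial_\delta f(x)=\operatorname{conv}\bigcup_{y\in B(x,\delta)}\partial f(y)$. The point $x$ is **$(\epsilon,\delta)$-stationary**, or simply **stationary**, if $\partial_\delta f(x)$ contains a vector of norm at most $\epsilon$.*

Randomized algorithms find such points with polynomially many function values, or with a dimension-free number of first-order queries. Their query points are drawn from continuous distributions.

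**Lattice Queries.** Kalavasis, Stavropoulos and Zampetakis, henceforth KSZ, model finite precision by restricting queries to $\eta\mathbb Z^d$. They also introduce *weak verification*, in which an algorithm must output a stationary point and may consult an untrusted prover. They prove that deterministic weak verification from function values is impossible at a width $\eta$ of order $\epsilon\delta/L$. We consider arbitrary full-rank lattices.

**Definition 2** (Coarseness). *The **covering radius** of $S\subseteq\mathbb R^d$ is $\mu(S)=\sup_x\operatorname{dist}(x,S)$. The **coarseness** of a lattice $\Lambda$ is*

$$\kappa=\frac{L\,\mu(\Lambda)}{\epsilon\delta}.$$

**Main Questions.** An impossibility result does not say what happens between very coarse queries and exact ones. A lattice might contain enough information to locate a stationary point and still make that information expensive to reach.

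**Q1.** *How many queries does a given lattice force, and which feature of the lattice decides this?*

**Q2.** *Can more queries make up for missing precision?*

**Q3.** *Do dimension-free guarantees survive on sufficiently fine lattices, with or without a prover?*

**Our Contribution.** We answer Q1 and Q2 up to constants in the exponent, for all lattices at once. The answer to Q3 separates finding from verification. The standing assumptions on the parameters are in Section 2.

**Result I (Section 3).** Our main result is a lower bound that depends on the lattice only through its covering radius.

**Theorem 1** (Informal, see Corollary 1). *On every lattice, randomized weak verification needs $e^{\Omega(d\kappa^2)}$ queries, even with exact derivatives of all orders. It is impossible once $\kappa$ exceeds an absolute constant.*

**Result II (Section 4).** The exponent is attained without derivatives or a prover.

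**Theorem 2** (Informal, see Theorem 5). *If $\kappa\le1/32$, a stationary point can be found with $\operatorname{poly}(d,L/\epsilon,\Delta/(\epsilon\delta))\cdot e^{O(d\kappa^2)}$ function values at lattice points.*

The cubic lattice has covering radius $\eta\sqrt d/2$. Measuring $\eta$ in units of $\epsilon\delta/L$, and taking the other parameters polynomial in $d$, we obtain three regimes.

| Width $\eta$ | Queries to find or verify |
|---|---|
| $O(\sqrt{\log d}/d)$ | polynomial |
| $\sqrt{\log d}/d\ll\eta\le 1/(16\sqrt d)$ | $\exp(\Theta(d^2\eta^2))$ |
| at least $C/\sqrt d$ | impossible |

In these units, the bound of KSZ applies at constant width. The true solvability threshold is smaller by a factor of order $\sqrt d$. The threshold for efficiency is smaller by a factor of order $d/\sqrt{\log d}$.

**Result III (Section 5).** A prover cannot remove the exponential factor, but on fine lattices it removes the dependence on the dimension.

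**Theorem 3** (Informal, see Theorem 7 and Corollary 2). *On every lattice, finding a stationary point takes at least $d/2$ queries, even with randomness and gradients. On fine lattices with $d\ge L/\epsilon$, weak verification takes $\Theta(L/\epsilon)$ queries, and function values suffice.*

For comparison, the deterministic dimension-free certificate of KSZ uses $O(L^2/\epsilon^2)$ gradients at exact real points.

### 1.1 Prior Work

Zhang et al. (2020) gave a dimension-free randomized method for Goldstein stationarity, which Davis et al. (2022) extended to a standard first-order oracle. Lin et al. (2022) and Kornowski & Shamir (2024) gave polynomial zeroth-order methods.

For deterministic algorithms, Jordan et al. (2023) and Tian & So (2024) proved $\Omega(d)$ lower bounds. Kornowski (2026) and Ding & Yuan (2026) raised these to $(L/\epsilon)^{\Omega(d)}$. These proofs fix the algorithm's queries first and then interpolate a function that shows the same gradient at each of them. We borrow the constant-gradient device in Lemma 2. The recent exponential bounds choose a hidden direction by a union bound over pairs of queries. That step is unavailable against a randomized algorithm, where the function must be chosen first.

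The closest result is the lattice construction of KSZ (their Theorem 7). It is a two-dimensional function that increases along a direction almost parallel to a lattice line, and our Lemma 3 develops this idea for general lattices. Hiding a random direction inside a slab is a familiar technique. It appears in lower bounds for smoothing (Kornowski & Shamir, 2022) and for convex optimization with erroneous values (Singer & Vondrák, 2015; Risteski & Li, 2016). Our oracle makes no errors, so the function itself has to hide the direction.

Our upper bounds combine Goldstein's descent step with two known tools. One is the reweighting of Gaussian samples, as in Carmon et al. (2023). The other is spot-checking a claimed input, as in randomized certificate complexity (Aaronson, 2008) and proofs of proximity (Gur & Rothblum, 2018).

## 2 Setup and Problem Definition

Let $\mathcal F$ be the class of $L$-Lipschitz functions with $f(0)-\inf f\le\Delta$. Fix a lattice $\Lambda$ and write $\mu=\mu(\Lambda)$. The symbols $c,C,d_0$ denote positive absolute constants, which we have not optimized. We assume throughout that

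$$d\ge d_0,\qquad e^{-d}\le\epsilon/L\le10^{-4},\qquad \Delta\ge10^6\epsilon\delta.$$

The condition $\epsilon/L\ge e^{-d}$ is used only for the upper bounds.

**Oracle Access.** A query is a point $z\in\Lambda$. The answer is the *germ* of $f$ at $z$, where two functions have the same germ if they agree on some neighborhood of $z$. The germ determines $f(z)$, $\partial f(z)$ and every derivative that exists. Our algorithms use only $f(z)$.

**Finding and Verification.** The next definition is the bounded-error version of the one in KSZ. Only queries are charged. Computation and messages are unrestricted, and the output may be any point of $\mathbb R^d$.

**Definition 3** (Randomized Weak Verification). *A **weak verifier** is a randomized algorithm that queries $f$ on $\Lambda$, exchanges messages with a prover, and then rejects or accepts a point $x$. For every $f\in\mathcal F$ it must satisfy:*

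- *(Completeness) With some prover, it accepts a stationary point with probability at least $2/3$.*
- *(Soundness) With every prover, it accepts a nonstationary point with probability at most $1/3$.*

*Let $\mathsf{Ver}(\Lambda)$ be the least worst-case number of queries of a weak verifier. Let $\mathsf{Find}(\Lambda)$ be the same quantity for algorithms that have no prover and output a stationary point with probability at least $2/3$.*

Clearly $\mathsf{Ver}(\Lambda)\le\mathsf{Find}(\Lambda)$. Our verification lower bounds use a standard coupling argument.

**Lemma 1** (Indistinguishable Instances). *Let $f_*\in\mathcal F$, and let $f$ be a random member of $\mathcal F$ that never shares a stationary point with $f_*$. Suppose that at each $z\in\Lambda$ their germs differ with probability at most $p$. Then $\mathsf{Ver}(\Lambda)\ge1/(3p)$. If $p=0$, no weak verifier exists.*

*Proof.* Run a $T$-query verifier on both functions with the same coins, using the honest prover for $f_*$ in both runs. The run on $f_*$ is independent of $f$, so the runs differ with probability at most $Tp$. The run on $f$ therefore accepts a stationary point of $f_*$ with probability at least $2/3-Tp$. Soundness bounds this probability by $1/3$. □

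The next lemma lets us ignore derivatives when building hard functions. Given a unit vector $e$, call $f$ **steep at $x$** if some vector $u$ satisfies

$$\|u\|\le2,\qquad\langle u,e\rangle\ge\tfrac12,\qquad\langle\nabla f,u\rangle\ge5\epsilon\quad\text{almost everywhere on }B(x,2\delta).$$

**Lemma 2** (Masking Derivatives). *For every unit vector $e$ and every $(L/2)$-Lipschitz $f$, there is an $L$-Lipschitz $\hat f$ with $|\hat f-f|\le\epsilon\delta$ such that:*

1. *Near each $z\in\Lambda$, we have $\hat f(y)=f(z)+10\epsilon\langle e,y-z\rangle$.*
2. *If $f$ is steep at $x$, then $x$ is not stationary for $\hat f$.*

The proof is in Appendix A.

## 3 Verification Lower Bounds on Every Lattice

We construct functions that look alike at almost every query but have no stationary point in common.

**Theorem 4** (Construction for an Arbitrary Lattice). *Let $\kappa_0=403200$ and suppose $\kappa\le2\kappa_0$. There are a function $\hat f_*$ and a random function $\hat f_w$, both $L$-Lipschitz and bounded in absolute value by $10^5\epsilon\delta$, such that:*

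1. *They have no common stationary point.*
2. *At each $z\in\Lambda$, their germs differ with probability at most $4e^{-cd\kappa^2}$.*
3. *If $\kappa\ge\kappa_0$, their germs agree on all of $\Lambda$.*

The first ingredient is a way to increase steadily while appearing constant on the lattice. Suppose the lines $\Lambda+\mathbb Rv$ leave a hole of radius $\mu'$. A function can vanish on long pieces of these lines and still increase along a direction tilted slightly from $v$ toward the hole. A tilt of order $\epsilon/L$ is enough, and it takes distance $L\mu'/\epsilon$ to cross the hole. This is the length over which the increase can be concealed.

**Lemma 3** (Concealing a Slope). *Let $\mu'=\mu(\Lambda+\mathbb Rv)>0$, let $r>0$, and let $W$ be a continuously differentiable $1$-Lipschitz function. There are a vector $u$ with $\|u-v\|=\mu'/r$ and a function $G$ such that:*

1. *$G$ is $(1+3r/(8\mu'))$-Lipschitz and $|G|\le|W|+r/8$.*
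2. *$G(z)=0$ for every $z\in\Lambda$ with $|W(z)|\le r/8$.*
3. *$\langle\nabla G,u\rangle\ge1/8$ almost everywhere on the set where $\langle\nabla W,u\rangle\ge1/2$.*

To defeat a randomized verifier we need many possible directions $v$. A generic direction is useless, because $\Lambda+\mathbb Rv$ is then dense. The second ingredient says that a random direction can nevertheless be adjusted to preserve a constant fraction of the covering radius.

**Lemma 4** (Lines That Leave a Hole). *Call $y$ **good** if some $v$ satisfies $\|v-y\|\le1/10$ and $\mu(\Lambda+\mathbb Rv)\ge\mu/15$. For every lattice, a uniformly random vector of norm $\sqrt2$ is good with probability at least $1-C/d$.*

Together, the lemmas conceal a random slope across a slab of width about $L\mu/\epsilon=\kappa\delta$. A query at distance $O(\delta)$ from the origin leaves this slab with probability $e^{-\Omega(d\kappa^2)}$. To handle distant queries and outputs, we replace the linear slope by a periodic one. Appendix B has the proofs.

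**Corollary 1.** *Every lattice satisfies $\mathsf{Ver}(\Lambda)\ge\frac1{12}e^{cd\kappa^2}$. If $\kappa\ge\kappa_0$, there is no weak verifier and no finding algorithm.*

*Proof.* For $\kappa\le2\kappa_0$, combine Theorem 4 with Lemma 1. For larger $\kappa$, apply the impossibility statement to a finer lattice $2^{-j}\Lambda\supseteq\Lambda$ whose coarseness lies in $[\kappa_0,2\kappa_0]$. □

**Remark 1.** *The hard functions take values in $[-\Delta,\Delta]$. Corollary 1 therefore also holds for the smaller class of bounded functions used by KSZ.*

## 4 Finding and Verification via Gaussian Reweighting

We now match the exponent of Corollary 1.

**Theorem 5** (Finding on a Lattice). *If $\kappa\le1/32$, then, using only function values,*

$$\mathsf{Find}(\Lambda)\le\operatorname{poly}\!\Big(d,\frac L\epsilon,\frac{\Delta}{\epsilon\delta}\Big)\,e^{Cd\kappa^2}.$$

**Theorem 6** (Verification by Spot Checks). *If $\kappa\le1/32$, then*

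$$\mathsf{Ver}(\Lambda)\le C\,\frac L\epsilon\,\exp\!\Big(Cd\kappa^2+C\kappa\sqrt{d\log(L/\epsilon)}\Big).$$

*The verifier uses only function values, receives one message, and always accepts the honest prover.*

Rounding a point to the lattice changes $f$ by at most $L\mu$. A descent step of length $r$ gains $\epsilon r$, so it is visible once $r$ is a large multiple of $\kappa\delta$. We test all such steps together by reweighting samples from one Gaussian, whose coordinates have standard deviation $\sigma\approx\delta/\sqrt d$. Reweighting costs a factor $e^{r^2/\sigma^2}=e^{O(d\kappa^2)}$.

Precisely, set $\sigma=\delta/(8\sqrt d)$ and choose $r\in[16\kappa\delta,\delta/2]$. Let $N\subseteq B(0,r)$ be an $\epsilon r/(16L)$-net with $|N|\le(1+32L/\epsilon)^d$. The map $\pi_x$ projects a point onto $B(x,\delta)$ and then rounds it to a nearest lattice point, with a fixed rule for ties. Its range $Q_x$ is finite. For a table $t:Q_x\to\mathbb R$, define

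$$J_{x,t}(\xi)=\mathbb E\big[t(\pi_x(Y+\xi))-t(\pi_x(Y))\big],\qquad Y\sim\mathcal N(x,\sigma^2I).$$

The verifier takes $r=16\kappa\delta$ and a query budget $T$ of the order stated in Theorem 6.

---

1. Receive a point $x$ and a table $t:Q_x\to\mathbb R$ from the prover.
2. Reject unless $t$ is $L$-Lipschitz and $J_{x,t}(\xi)\ge-3\epsilon r/8$ for every $\xi\in N$.
3. Draw $T$ independent copies of $Y$. Accept $x$ if $f(\pi_x(Y))=t(\pi_x(Y))$ for all of them, and reject otherwise.

---

Only the last step makes queries. A table that passes Step 2 at a nonstationary point must hide an average decrease of order $\epsilon r$. Each pair of entries can hide only $O(Lr)$, so an $\Omega(\epsilon/L)$ fraction of the pairs contains a false entry. Appendix C gives the details.

**Remark 2.** *Two consequences concern the choice of lattice.*

- *The mixed-precision lattice $\prod_i\eta_i\mathbb Z$ has $\mu=\frac12(\sum_i\eta_i^2)^{1/2}$. One coordinate of width $d^{-1/4}\epsilon\delta/L$ thus forces $e^{\Omega(\sqrt d)}$ queries, however fine the others are.*
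- *A volume comparison gives $\mu\ge\eta\sqrt{d/(2\pi e)}$ for every lattice of determinant $\eta^d$. Hence no lattice of the same density improves on $\eta\mathbb Z^d$ by more than a constant factor in the exponent $d\kappa^2$.*

## 5 Finding Versus Verification on Fine Lattices

On fine lattices the exponential factor disappears, and two other obstacles remain.

**Theorem 7** (Lower Bounds at Any Precision). *Every lattice satisfies*

$$\mathsf{Find}(\Lambda)\ge\frac d2,\qquad\mathsf{Ver}(\Lambda)\ge\frac13\min\Big\{d,\frac L{2\epsilon}\Big\}.$$

For the first bound, Lemma 2 reduces each query to one linear measurement of a hidden minimizer. Every fixed floating-point format is contained in a lattice, so no such format admits a dimension-free finding algorithm for all of $\mathcal F$. For the second bound, we use a maximum of affine functions whose stationary points depend on every piece. Both proofs are in Appendix D.

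**Corollary 2.** *Suppose $\kappa\le1/32$.*

1. *If $L/\epsilon$ and $\Delta/(\epsilon\delta)$ are bounded by a fixed polynomial in $d$, then $\log\mathsf{Find}(\Lambda)=\Theta(\log d+d\kappa^2)$.*
2. *If $d\ge L/\epsilon$, then $\log\mathsf{Ver}(\Lambda)=\Theta(\log(L/\epsilon)+d\kappa^2)$.*
3. *If $d\ge L/\epsilon$ and $d\kappa^2\le1/\log(L/\epsilon)$, then $\mathsf{Ver}(\Lambda)=\Theta(L/\epsilon)$.*

*Proof.* The lower bounds follow from Corollary 1 and Theorem 7. The upper bounds follow from Theorems 5 and 6, using $2\kappa\sqrt{d\log(L/\epsilon)}\le d\kappa^2+\log(L/\epsilon)$ for the second item. □

We have not determined the leading constant in the exponent, or the exact coarseness at which the problem becomes unsolvable. The table in Theorem 6 can be exponentially long, and we leave open whether $O(L/\epsilon)$ queries suffice with polynomial communication.

## A Proof of Lemma 2

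Choose $0<t_0\le\epsilon\delta/L$ smaller than half the minimum distance of $\Lambda$. Put

$$\zeta(t)=\min\Big\{1,\frac\epsilon L\log\frac{t_0}t\Big\}\quad(0<t\le t_0),\qquad\zeta(0)=1.$$

For $z\in\Lambda$, let $\ell_z(y)=f(z)+10\epsilon\langle e,y-z\rangle$. On each of the disjoint balls $B(z,t_0)$, define

$$\hat f(y)=f(y)+\zeta(\|y-z\|)\big(\ell_z(y)-f(y)\big).$$

Elsewhere set $\hat f=f$. This function is locally Lipschitz. It satisfies item 1 because $\zeta=1$ near zero.

We have $|\ell_z(y)-f(y)|\le L\|y-z\|$, which gives $|\hat f-f|\le Lt_0\le\epsilon\delta$. Since $|\zeta'(t)|\le\epsilon/(Lt)$, almost everywhere

$$\nabla\hat f=(1-\zeta)\nabla f+10\epsilon\zeta e+E,\qquad\|E\|\le\epsilon,$$

where $\zeta=0$ outside the balls. In particular, $\hat f$ is $L$-Lipschitz.

Suppose $u$ witnesses that $f$ is steep at $x$. Then $\langle\nabla\hat f,u\rangle\ge5\epsilon-2\epsilon=3\epsilon$ almost everywhere on $B(x,2\delta)$. The generalized gradient is unchanged if any null set is excluded from its defining limits (Clarke, 1990, Theorem 2.5.1). Thus every $g\in\partial_\delta\hat f(x)$ has $\langle g,u\rangle\ge3\epsilon$, and so $\|g\|\ge3\epsilon/2$. □

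## B Proof of Theorem 4

The distance to an additive subgroup of $\mathbb R^d$ is an even, subadditive, $1$-Lipschitz function. We use these properties repeatedly.

### B.1 Proof of Lemma 3

Let $\Gamma$ be the closure of the group $\Lambda+\mathbb Rv$. By periodicity, some point is at distance exactly $\mu'$ from $\Gamma$. Subtracting a nearest point of $\Gamma$ gives a vector $h$ with $\|h\|=\operatorname{dist}(h,\Gamma)=\mu'$. Set $u=v+h/r$ and

$$\rho(x)=\frac{\operatorname{dist}(x,\Gamma)}{\mu'}\in[0,1],\qquad\varphi(x)=\int_0^1\big(\rho(x+th)-\rho(x-th)\big)\,dt.$$

Both functions are invariant under $\Gamma$, hence constant along $v$. Both vanish on $\Gamma$, the second because $\rho$ is even. Their Lipschitz constants are at most $1/\mu'$ and $2/\mu'$, and $|\varphi|\le1$.

Subadditivity gives $\rho(x\pm h)\ge1-\rho(x)$. By the fundamental theorem of calculus,

$$\frac{d}{ds}\Big|_{s=0}\varphi(x+sh)=\rho(x+h)+\rho(x-h)-2\rho(x)\ge2-4\rho(x).$$

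Consequently, almost everywhere,

$$|\langle\nabla\rho,u\rangle|\le\frac1r,\qquad\langle\nabla\varphi,u\rangle\ge\frac{2-4\rho}r.\tag{1}$$

Let $\overline W$ be $W$ clipped to $[-r/8,r/8]$, and define

$$G=W-(1-\rho)\overline W+\frac r8\varphi.$$

Item 2 and the bound $|G|\le|W|+r/8$ follow directly. Almost everywhere, $\nabla\overline W$ equals $\nabla W$ or $0$. Therefore

$$\nabla G=\alpha\nabla W+\overline W\,\nabla\rho+\frac r8\nabla\varphi,\qquad\alpha\in\{\rho,1\}.$$

This gives the Lipschitz bound in item 1. Where $\langle\nabla W,u\rangle\ge1/2$, inequality (1) yields

$$\langle\nabla G,u\rangle\ge\frac\rho2-\frac18+\frac{2-4\rho}8=\frac18.\qquad\square$$

### B.2 Proof of Lemma 4

Scaling $\Lambda$ does not change which vectors are good, so assume $\mu=1$. Write $D(x)=\operatorname{dist}(x,\Lambda)$ and $a=1/15$. Let $b$ be a lattice point nearest to $10y$, and take $v=b/10$. Then $\|v-y\|\le1/10$ and $\|b\|\le16$.

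If every lattice vector $b_0$ of norm at most $16$ satisfies $\mu(\Lambda+\mathbb Rb_0)\ge a$, then every $y$ is good. Otherwise fix a $b_0$ for which this fails. Every point of $\mathbb R^d$ is then within $a$ of $\Lambda+[0,1]b_0$. It is therefore within $2a$ of one of the cosets $p_j+\Lambda$, where $p_j=jb_0/240$ and $1\le j\le240$.

Fix $s\in[0,10]$. For some $j$, the variable $X(y)=D(sy/2-p_j)$ is at most $2a$ with probability at least $1/240$. By the Poincaré inequality, a $K$-Lipschitz function on the sphere of radius $R$ in $\mathbb R^d$ has variance at most $K^2R^2/(d-1)$. Here $K\le5$ and $R=\sqrt2$. With $X'$ an independent copy of $X$,

$$\frac{a^2}{240}\Pr[X>3a]\le\mathbb E(X-X')^2\le\frac{100}{d-1}.$$

We now symmetrize, in the spirit of the covering-radius argument of Guruswami et al. (2005). Since $-y$ has the same law as $y$, with probability $1-O(1/d)$ we have

$$D(sy)\le D(sy/2-p_j)+D(sy/2+p_j)=X(y)+X(-y)\le6a.$$

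Take a union bound over the $151$ multiples of $a$ in $[0,10]$ and use the Lipschitz property between them. With probability $1-O(1/d)$,

$$D(sy)\le7a\quad\text{for all }s\in[0,10].$$

On this event $\|b-10y\|\le7a$, so $D(tb)\le D(10ty)+7a\le14a$ for $t\in[0,1]$. Because $b\in\Lambda$, the bound holds for all real $t$. Thus all of $\Lambda+\mathbb Rb$ lies within $14a$ of $\Lambda$. A point at distance $1$ from $\Lambda$ is then at distance at least $1-14a=a$ from $\Lambda+\mathbb Rb$, so $y$ is good. □

### B.3 The Hard Functions

**Choice of coordinates.** Put $n=d-1$. Given an orthonormal basis $e,e_1,\dots,e_n$, consider the $2^n$ vectors $w=\sum_iw_ie_i$ with $w_i=\pm1/\sqrt n$. If the basis is uniformly random, then $e+w$ is uniform on the sphere of radius $\sqrt2$ for each sign pattern. By Lemma 4 and $d\ge d_0$, we can fix a basis in which $e+w$ is good for at least half of the patterns. Draw $w$ uniformly from those patterns.

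**Two periodic functions.** Let $M=16\delta$ and $\theta_i=\sqrt n\langle x,e_i\rangle/M$. Define

$$P(x)=\frac Mn\sum_{i=1}^n(1-\cos\theta_i),\qquad W_w(x)=\frac M{2\sqrt n}\sum_{i=1}^nw_i\sin2\theta_i.$$

Their gradients are

$$\nabla P=\frac1{\sqrt n}\sum_i\sin(\theta_i)\,e_i,\qquad\nabla W_w=\sum_iw_i\cos(2\theta_i)\,e_i.$$

Both functions are $1$-Lipschitz, and $\nabla P$ is $(1/M)$-Lipschitz. Also $0\le P\le32\delta$, $|W_w|\le8\delta$, and

$$\langle\nabla W_w,e+w\rangle=\frac1n\sum_i\cos2\theta_i=1-2\|\nabla P\|^2.\tag{2}$$

Thus $W_w$ increases along $e+w$ wherever $P$ is nearly flat.

For fixed $x$, the value $W_w(x)$ is a signed sum of $n$ numbers of size at most $8\delta/n$. Apply Hoeffding's inequality to independent signs and then condition on goodness, which costs a factor of at most two. This gives

$$\Pr\big[|W_w(x)|>t\big]\le4\exp\Big(-\frac{nt^2}{128\delta^2}\Big)\quad\text{for every }x\in\mathbb R^d\text{ and }t>0.\tag{3}$$

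**The instances.** Let $v$ witness that $e+w$ is good, and put

$$\mu'=\mu(\Lambda+\mathbb Rv)\in\Big[\frac\mu{15},\mu\Big],\qquad r=\frac{L\mu'}{420\epsilon}\in\Big[\frac{\kappa\delta}{6300},\frac{\kappa\delta}{420}\Big].$$

Apply Lemma 3 to $v,r,W_w$, obtaining $u$ and $G_w$. Since $\mu'/r=420\epsilon/L\le1/10$, we have $\|u-(e+w)\|\le1/5$. In particular, $\|u\|\le2$ and $\langle u,e\rangle\ge1/2$. Set

$$f_*=40\epsilon P,\qquad f_w=40\epsilon P+280\epsilon G_w.$$

Both Lipschitz constants are at most $320\epsilon+105\epsilon r/\mu'=320\epsilon+L/4\le L/2$. Let $\hat f_*$ and $\hat f_w$ be given by Lemma 2 with the vector $e$.

Since $\kappa\le2\kappa_0$, we have $r/8\le240\delta$ and $|G_w|\le248\delta$. Both masked functions are therefore bounded by $(40\cdot32+280\cdot248+1)\epsilon\delta<10^5\epsilon\delta$.

**Proof of item 1.** Fix $x$. On $B(x,2\delta)$, the gradient of $P$ differs from $\nabla P(x)$ by at most $1/8$.

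If $\|\nabla P(x)\|\ge1/4$, take $u_*=e+\nabla P(x)/\|\nabla P(x)\|$. Then $\|u_*\|=\sqrt2$, $\langle u_*,e\rangle=1$, and $\langle\nabla f_*,u_*\rangle\ge40\epsilon/8=5\epsilon$ on the ball. So $f_*$ is steep at $x$.

Otherwise $\|\nabla P\|\le3/8$ on the ball. There, (2) gives

$$\langle\nabla W_w,u\rangle\ge1-\frac9{32}-\frac15>\frac12.$$

By Lemma 3, almost everywhere on the ball,

$$\langle\nabla f_w,u\rangle\ge\frac{280\epsilon}8-40\epsilon\cdot\frac38\cdot2=5\epsilon.$$

So $f_w$ is steep at $x$. In either case, Lemma 2 shows that $x$ is nonstationary for at least one of $\hat f_*$ and $\hat f_w$.

**Proof of items 2 and 3.** By Lemma 2, the germs at $z\in\Lambda$ agree whenever $G_w(z)=0$. By Lemma 3, this holds whenever $|W_w(z)|\le\kappa\delta/50400$. Item 2 now follows from (3). If $\kappa\ge\kappa_0$, the threshold is at least $8\delta$ and is never exceeded, which proves item 3. □

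## C Proof of Theorems 5 and 6

Write $Y=x+\sigma Z$ with $Z$ standard Gaussian. The function $f_\sigma(x)=\mathbb Ef(x+\sigma Z)$ is $L$-Lipschitz and bounded below. Gaussian concentration gives $\Pr[\|Z\|>\sqrt d+t]\le e^{-t^2/2}$, so

$$q:=\Pr[\|\sigma Z\|>\delta/2]\le e^{-9d/2}\le\frac\epsilon{32L}.$$

The condition $r\ge16\kappa\delta$ means that $L\mu\le\epsilon r/16$. We also have $\|\pi_x(y)-\pi_x(y')\|\le\|y-y'\|+2\mu$ for all $y,y'$.

**Lemma 5.** *For every $x$ and every $\xi\in N$,*

$$\big|J_{x,f}(\xi)-\big(f_\sigma(x+\xi)-f_\sigma(x)\big)\big|\le\epsilon r/4.\tag{4}$$

*If $x$ is not stationary, then $J_{x,f}(\xi)\le-5\epsilon r/8$ for some $\xi\in N$.*

*Proof.* If $\|\sigma Z\|\le\delta/2$, both $Y$ and $Y+\xi$ lie in $B(x,\delta)$. The rounded and unrounded differences of $f$ then agree to within $2L\mu$. In all cases they agree to within $2L\mu+2Lr$. The total error is at most $2L\mu+2Lrq\le\epsilon r/4$.

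Suppose $x$ is not stationary. Let $u$ be the unit vector along the minimum-norm element of the compact convex set $\partial_\delta f(x)$. Then $\langle g,u\rangle>\epsilon$ throughout that set. Lebourg's mean value theorem states that $f(y')-f(y)=\langle g,y'-y\rangle$ for some generalized gradient $g$ at a point of the segment $[y,y']$ (Clarke, 1990, Theorem 2.3.7). Hence $f(Y-ru)-f(Y)\le-\epsilon r$ whenever $\|\sigma Z\|\le\delta/2$, and

$$f_\sigma(x-ru)-f_\sigma(x)\le-\epsilon r+2Lrq\le-\tfrac{15}{16}\epsilon r.$$

Moving from $-ru$ to a nearest point of $N$ costs at most $\epsilon r/16$. Now apply (4). □

Both theorems use the likelihood ratio of $Y+\xi$ with respect to $Y$,

$$\lambda_\xi=\exp\Big(\frac{\langle\xi,Z\rangle}\sigma-\frac{\|\xi\|^2}{2\sigma^2}\Big).$$

Put $s=r/\sigma$. For $\xi\in N$ we have $\mathbb E\lambda_\xi=1$ and $\mathbb E\lambda_\xi^2\le e^{s^2}$.

**Proof of Theorem 5.** Take $r=\max\{16\kappa\delta,\sigma\}$, so that $s^2\le1+128^2d\kappa^2$. Start at $x=0$. In each round, estimate $J_{x,f}(\xi)$ to within $\epsilon r/16$ for every $\xi\in N$. If some estimate is at most $-\epsilon r/2$, move to the corresponding $x+\xi$. Otherwise output $x$.

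Suppose all estimates are accurate. By Lemma 5, the output is stationary. By (4), each move decreases $f_\sigma$ by at least $3\epsilon r/16$. Since $f_\sigma(0)-\inf f_\sigma\le\Delta+L\delta/8$, there are at most $K=O((\Delta+L\delta)/(\epsilon r))$ rounds. We halt after $K$ rounds in any case.

For the estimates, use

$$X_\xi=\big(f(\pi_x(Y))-f(\pi_x(x))\big)(\lambda_\xi-1).$$

Its mean is $J_{x,f}(\xi)$. The first factor is at most $2L\delta$ in absolute value, so $\mathbb EX_\xi^2\le4L^2\delta^2e^{s^2}$. The same queried values serve every $\xi$. The median-of-means estimator and a union bound make all estimates in a round accurate with probability at least $1-1/(3K)$, using

$$O\Big(\frac{L^2\delta^2}{\epsilon^2r^2}\,e^{s^2}\log(3K|N|)\Big)$$

fresh samples. Finally, $\delta/r\le8\sqrt d$ and $\log|N|=O(d\log(L/\epsilon))$, which gives the claimed total. □

**Proof of Theorem 6.** Here $r=16\kappa\delta$ and $s=128\kappa\sqrt d$. Set

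$$p=\frac\epsilon{12L},\qquad\tau=\sqrt{2\log(2/p)},\qquad R=e^{s^2/2+s\tau},\qquad T=\lceil8R/p\rceil.$$

This $T$ satisfies the stated bound.

For completeness, the prover sends a point $x$ with $f_\sigma(x)\le\inf f_\sigma+\epsilon r/8$, together with $t=f|_{Q_x}$. Step 2 passes by (4), and Step 3 always passes.

For soundness, suppose that $x$ is not stationary and $t$ passes Step 2. Lemma 5 gives $\xi\in N$ with

$$J_{x,t-f}(\xi)\ge\epsilon r/4.$$

Let $A=\{y:t(\pi_x(y))\ne f(\pi_x(y))\}$. The integrand defining $J_{x,t-f}(\xi)$ vanishes unless $Y\in A$ or $Y+\xi\in A$. Since $t-f$ is $2L$-Lipschitz on $Q_x$, the integrand is always at most $2L(r+2\mu)\le3Lr$. Therefore

$$\Pr[Y\in A]+\Pr[Y+\xi\in A]\ge p.$$

Under the shifted measure, $\log\lambda_\xi$ is Gaussian with mean at most $s^2/2$ and variance at most $s^2$. It exceeds $\log R$ with probability at most $e^{-\tau^2/2}=p/2$. Splitting on this event gives

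$$\Pr[Y+\xi\in A]\le R\Pr[Y\in A]+p/2.$$

Thus $\Pr[Y\in A]\ge p/(4R)$. All $T$ samples miss $A$ with probability at most $e^{-2}<1/3$. □

## D Proof of Theorem 7

**Finding.** Fix a unit vector $e$, put $n=d-1$, and write $x'$ for the projection of $x$ onto $e^\perp$. Draw $x_0$ uniformly from the sphere of radius $10\delta$ in $e^\perp$, and let

$$f(x)=10\epsilon\|x'-x_0\|.$$

The masked function $\hat f$ from Lemma 2 belongs to $\mathcal F$.

Suppose $\|x'-x_0\|\ge3\delta$. For $y\in B(x,2\delta)$, the angle between $y'-x_0$ and $x'-x_0$ is at most $\arcsin(2/3)<\pi/3$. Thus $f$ is steep at $x$, with $u=e+(x'-x_0)/\|x'-x_0\|$. A correct output must therefore satisfy $\|x'-x_0\|<3\delta$.

Fix the coins of a $T$-query algorithm, where we may assume $T+1\le n$. The germ of $\hat f$ at a query $z$ is determined by $\langle z',x_0\rangle$. Treat the output as one more query and apply Gram–Schmidt to the projected queries, adding a new direction whenever one is dependent. This gives orthonormal vectors $q_1,\dots,q_{T+1}\in e^\perp$ whose span contains the projected output. Each $q_j$ is determined by the earlier inner products $\langle q_i,x_0\rangle$.

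Given those inner products, the remaining component of $x_0$ is uniform on a sphere in the orthogonal complement. By induction, $\mathbb E\langle q_j,x_0\rangle^2=100\delta^2/n$ for each $j$. Success requires $\sum_j\langle q_j,x_0\rangle^2>91\delta^2$. Markov's inequality, averaged over the coins, gives

$$\frac23\le\frac{100(T+1)}{91n}.$$

Hence $T\ge d/2$ for $d\ge16$.

**Verification.** Let $m=\min\{d,\lfloor L/(2\epsilon)\rfloor\}$. Choose unit vectors $v_0,\dots,v_m$ with sum zero and pairwise inner products $-1/m$. Put $\ell_i(x)=\langle v_i,x-x_0\rangle$. Here $\|x_0\|\le\delta/m$ is chosen so that no two $\ell_i$ agree at any lattice point, which excludes only countably many hyperplanes. Define

$$f_*=2m\epsilon\max_i\ell_i,\qquad f_j=2m\epsilon\max\Big\{\ell_j-5\delta,\ \max_{i\ne j}\ell_i\Big\}.$$

These functions are $L$-Lipschitz and are at most $2\epsilon\delta$ at the origin. Averaging their pieces shows that they are at least $-10\epsilon\delta$ everywhere. So they belong to $\mathcal F$.

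For any of these functions, suppose piece $k$ is nowhere maximal on $B(x,\delta)$. The Goldstein subdifferential at $x$ then lies in $2m\epsilon\operatorname{conv}\{v_i:i\ne k\}$. Every vector in this set has inner product $2\epsilon$ with $-v_k$, so $x$ is not stationary.

Now let $x$ be stationary for $f_*$. Every piece is then maximal somewhere on $B(x,\delta)$. For $i\ne j$, the $2$-Lipschitz function $\ell_j-\ell_i$ is nonpositive somewhere on this ball, so it is at most $4\delta$ on all of it. The lowered piece of $f_j$ is therefore nowhere maximal on the ball, and $x$ is not stationary for $f_j$.

At a lattice point, the germs of $f_*$ and $f_j$ differ only if $\ell_j$ is the largest piece of $f_*$ there. For uniformly random $j$, this has probability $1/(m+1)$. Lemma 1 gives

$$\mathsf{Ver}(\Lambda)\ge\frac{m+1}3\ge\frac13\min\Big\{d,\frac L{2\epsilon}\Big\}.\qquad\square$$
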